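# The Apparent Paradox in Growing Dimension: The Exact Minimax Error Rate of a Classifier Trained from a Partially Classified Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ahfock and McLachlan showed that, for two normal classes with a common covariance matrix, a partially classified sample can give a better classifier than a completely classified one. Their result concerns maximum likelihood with a fixed number $p$ of features and a correctly specified logistic mechanism for the missing labels. We let $p$ grow with the sample size $n$, leave the covariance matrix unrestricted, and let the probability of a missing label be any unknown function of the discriminant function. We find the asymptotic minimax error rate over all classifiers, and construct one rule that attains it for every mechanism. The fixed-dimensional relative efficiency remains exact whenever $p=o(n)$. When $p$ is proportional to $n$, the information decomposition is replaced by a variational formula, which is exact for all but countably many ratios $p/n$. The paradox can then persist at every ratio below one, or be reversed however large the classical efficiency is, and the minimax error rate can be discontinuous in $p/n$.

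## 1 Introduction

This paper concerns the construction of a classifier from $n$ training observations whose $p$-dimensional features are all recorded, but whose class labels are in part missing. For two normal classes, Ganesalingam and McLachlan (1978) and O'Neill (1978) measured the cost of labels missing completely at random, using the notion of efficiency of Efron (1975).

Ahfock and McLachlan (2019) took the probability of a missing label to be logistic in the square of the discriminant function. Their main theorem decomposes the information about the discriminant coefficients $\beta$ as
$$I^{\rm (full)}_{\rm PC}(\beta)=I_{\rm CC}(\beta)-\gamma I^{\rm (clr)}_{\rm CC}(\beta)+I^{\rm (miss)}_{\rm PC}(\beta),\tag{1}$$
where $\gamma$ is the expected proportion of missing labels. The three terms are the information in a completely classified sample, that lost with the labels, and that supplied by the missing-label indicators. The third can exceed the second, so the asymptotic relative efficiency (ARE) of the partially classified sample can exceed one.

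This analysis has since been extended to misspecified models (Wang et al., 2026), to several classes (Setoudehtazang and McLachlan, 2026), and to exponential and Weibull classes (Zhou et al., 2026; Wu et al., 2026a). These results keep the dimension fixed and fit a parametric mechanism. For large $p$, Wu et al. (2026b) impose a factor model and demonstrate a gain by simulation. Exact error rates with $p$ proportional to $n$ were obtained by Lelarge and Miolane (2019) for a known covariance matrix and labels missing completely at random; see Léger and Couillet (2024) for uncertain labels.

Here $p\to\infty$ and $p/n\to\kappa\in[0,1)$, and the means, the covariance matrix and the mechanism are all unknown. The mechanism need not be smooth, monotone or symmetric. We show that if $\kappa=0$, the efficiency computed from (1) is the ratio of the minimax excess error rates, even when the model has far more parameters than observations. If $\kappa>0$, the best classifier behaves as though it saw the standardized discriminant function with added normal noise of variance $1/t$, where
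$$J_{\rm CC}(t)-\gamma J_{\rm clr}(t)+J_{\rm miss}(t)=\frac{t(\kappa t+1-\kappa)}{t+1-\kappa}.\tag{2}$$
The left-hand side is the counterpart of (1) after this noise has been added. Equation (2) can have several roots, and a one-dimensional maximization selects the correct one.

## 2 Two-Class Normal Discrimination

Let ${\rm pr}(Z=i)=\pi_i>0$, and let $Y\sim N(\mu_i,\Sigma)$ given $Z=i$ $(i=1,2)$. The prior probabilities and the Mahalanobis distance $\Delta>0$ are fixed as $n$ grows. Write $\tau_i(y)={\rm pr}(Z=i\mid Y=y)$ and $d(y)=\log\{\tau_1(y)/\tau_2(y)\}$, and put
$$\lambda=\pi_1\pi_2\Delta^2,\qquad v=1/(1+\lambda),\qquad \alpha=1-\kappa.$$

Let $S$ be $d(Y)$ standardized to have mean zero and variance one. Then $d(Y)=\Delta(S-s_*)/\sqrt v$ for a constant $s_*$. Given $Z=i$, we have $S\sim N(\nu_i,v)$, where $\nu_1=\pi_2\Delta\sqrt v$ and $\nu_2=-\pi_1\Delta\sqrt v$. An unknown affine map takes $Y$ to the canonical form $(S,G)$, where $G\sim N(0,I_{p-1})$ is independent of $(S,Z)$.

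We call a nonconstant affine function of $Y$ a *score*. After standardization it equals $\rho S+\sqrt{1-\rho^2}\,N$, where $N$ is an independent standard normal variable. For $\rho>0$ it is equivalent to
$$X_t=S+N/\sqrt t,\qquad t=\rho^2/(1-\rho^2).$$
With the best cut-off point its error rate is
$$e(t)=\pi_1\Phi\Big(-\frac{\Delta_t}2-\frac{\ell_0}{\Delta_t}\Big)+\pi_2\Phi\Big(-\frac{\Delta_t}2+\frac{\ell_0}{\Delta_t}\Big),\qquad \Delta_t^2=\frac{\Delta^2t}{t+1+\lambda},$$
where $\ell_0=\log(\pi_1/\pi_2)$. The function $e$ decreases strictly to the Bayes error rate $e(\infty)$, and
$$e(t)-e(\infty)\sim\frac{A}{2t},\qquad A=\pi_1\Delta(1+\lambda)\,\phi(\Delta/2+\ell_0/\Delta).\tag{3}$$
The constant $A$ is also the derivative of $\pi_1\phi(s;\nu_1,v)-\pi_2\phi(s;\nu_2,v)$ at its zero $s_*$.

## 3 A General Mechanism for Missing Class Labels

Let $M=1$ if the label is missing and $M=0$ otherwise. We assume only that
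$${\rm pr}(M=1\mid Y,Z)=q\{d(Y)\},\qquad \gamma={\rm pr}(M=1)<1,$$
for a measurable function $q$. This covers every function of the entropy, as well as the model of Ahfock and McLachlan (2019),
$${\rm logit}\,q(d)=\xi_0+\xi_1d^2.\tag{4}$$

We observe $n$ independent copies of $(Y,W)$, where $W=(1-M)Z\in\{0,1,2\}$ is called the *mark*. Let $f_w(s)$ be the joint density of $(S,W)$, and let $f=\sum_wf_w$. The ratio $f_1/f_2$ increases strictly on the common support, so
$$D_0=E(S\mid W=1)-E(S\mid W=2)>0.\tag{5}$$

The minimax error rate is
$$\mathcal R_{\rm PC}=\inf_R\ \sup_{\mu_1,\mu_2,\Sigma}E\{{\rm err}(R)\}.$$
The supremum is over all parameters with distance $\Delta$. The infimum is over all rules, which may be nonlinear or randomized and may use $\pi_1$, $\Delta$ and $q$. The value for $q=0$ is denoted by $\mathcal R_{\rm CC}$.

## 4 Fisher Information and the Minimax Error Rate

Let $J=\sup_\psi\{E\psi'(S,W)\}^2/E\psi(S,W)^2$, where $\psi$ is smooth with compact support and the prime denotes differentiation in $s$. By Huber (1981, Chapter 4), $J=\sum_w\int f_w'^2/f_w$ if every $f_w$ is absolutely continuous, and $J=\infty$ otherwise. The Cramér–Rao inequality and (5) give $J\ge1/E\,{\rm var}(S\mid W)>1$.

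Let $J(t)$ be the same quantity for $(X_t,W)$. Fisher information is lower semicontinuous and is reduced by convolution, so $J(t)\to J$ as $t\to\infty$.

Put $\tilde q_i(x)={\rm pr}(M=1\mid X_t=x,Z=i)$ and $\tilde\tau(x)={\rm pr}(Z=1\mid X_t=x,M=1)$. We can split the information in $(X_t,Z,M)$ by conditioning either on $(X_t,Z)$ or on $(X_t,W)$. Equating the two results, as in the proof of (1), gives
$$J(t)=J_{\rm CC}(t)-\gamma J_{\rm clr}(t)+J_{\rm miss}(t),\tag{6}$$
where
$$J_{\rm CC}(t)=\frac1{v+1/t},\qquad J_{\rm clr}(t)=E\Big\{\frac{\tilde\tau'^2}{\tilde\tau(1-\tilde\tau)}\,\Big|\,M=1\Big\},\qquad J_{\rm miss}(t)=E\frac{\tilde q_Z'^2}{\tilde q_Z(1-\tilde q_Z)}.$$
The last two terms of (6) are absent if $\gamma=0$.

Define
$$r(t)=E\{E(S\mid X_t,W)^2\},\qquad I(t)=\tfrac12\int_0^t\{1-r(s)\}\,ds,$$
$$F_\alpha(t)=\tfrac12\alpha\log(1+t/\alpha)-I(t).\tag{7}$$
Here $I(t)$ is the mutual information between $S$ and $X_t$ given $W$ (Guo et al., 2005). The $f_w$ are bounded, so the entropy power inequality gives $I(t)\ge\frac12\log(1+ct)$ for some $c\in(0,1]$. Also $F_\alpha'(0)=r(0)/2>0$ by (5). For $0<\alpha<1$, therefore, $F_\alpha$ has a least maximizer $t_->0$ and a greatest maximizer $t_+<\infty$, and both satisfy
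$$r(t)=t/(t+\alpha).\tag{8}$$
Tweedie's formula gives $1-r(t)=t^{-1}-t^{-2}J(t)$, so (8) is equation (2). Since $\partial^2F_\alpha/\partial\alpha\partial t>0$, every selection of maximizers is nondecreasing in $\alpha$. Hence $t_-=t_+$ for all but countably many $\kappa$.

**Theorem 1 (Main Result).** *There is a randomized linear rule $\hat R$, formed without knowledge of $\pi_1$, $\Delta$ or $q$, for which the following holds for every $\pi_1$, $\Delta$ and $q$ as $p\to\infty$ and $p/n\to\kappa$.*

*(i) If $\kappa=0$, then both $\mathcal R_{\rm PC}$ and $E\{{\rm err}(\hat R)\}$ equal*
$$e(\infty)+\frac pn\Big\{\frac{A}{2(J-1)}+o(1)\Big\},$$
*where $1/\infty=0$.*

*(ii) If $0<\kappa<1$, then $\mathcal R_{\rm PC}\le E\{{\rm err}(\hat R)\}$ and*
$$e(t_+)\le\liminf\mathcal R_{\rm PC}\le\limsup E\{{\rm err}(\hat R)\}\le e(t_-).$$
*In particular, for all but countably many $\kappa$, both error rates converge to $e(t)$, where $t$ is the root of (2) that maximizes (7).*

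**Remark 1.** Equations involving a smoothed Fisher information are familiar in high-dimensional M-estimation (Bean et al., 2013). Taheri et al. (2020, Theorem 3.1) use one of the same form as (2) to bound the accuracy of convex M-estimators in binary regression with standard normal features. The bound in Theorem 1 applies to all rules, and Theorem 2(d) shows that the choice among the roots matters.

**Proof of Theorem 1.** Put $\mathbf S=(S_1,\dots,S_n)^T$ and $\mathbf W=(W_1,\dots,W_n)^T$. Write $x^\circ$ for the centred version of $x\in\mathbb R^n$, and put $u=\mathbf S^\circ/\|\mathbf S^\circ\|$. Let $V\subset\mathbb R^n$ be spanned by $\mathbf 1$ and the columns of the feature matrix. Then $V^\circ=V\cap\mathbf 1^\perp$ contains $u$. This view of the data as a subspace containing a hidden vector is also used in clustering (Davis et al., 2021).

Put $m=n-p-1$. For $k\le m$, form $V_k$ by adjoining to $V$ the first $m-k$ members of a sequence of independent standard normal vectors. Let $h_t=t\mathbf S+B_t$, where $B_t$ is an independent Brownian motion in $\mathbb R^n$.

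Finally, enumerate as $f^{(1)},f^{(2)},\dots$ the densities of $(S,W)$ for which $\pi_1$ and $\Delta$ are rational and ${\rm pr}(M=1\mid S)$ is a step function with finitely many rational break points and rational values in $(0,1)$. Let $C_k$ be the mean of $s^\circ s^{\circ T}/\|s^\circ\|^2$ under the density on $V_k$ proportional to
$$\|s^\circ\|^k\sum_l2^{-l}\prod_jf^{(l)}_{W_j}(s_j).\tag{9}$$
Let $\hat u_k$ be a leading unit eigenvector of $C_k$.

We need three lemmas for the case $0<\kappa<1$. They are proved in the Appendix.

**Lemma 1.** *(a) Let $\hat u$ be a unit vector in $V^\circ$ determined by $(\mathbf S,\mathbf W,V)$ and independent randomization, and put $c=\hat u^Tu$. The score whose training values are $\hat u$ has $\rho^2=\alpha c^2/(\alpha c^2+1-c^2)+o_P(1)$.*

*(b) An affine invariant rule allocates a new feature $Y_0$ as a function of $(\mathbf W,V)$ and a vector $w\in V^\circ$, which has the representation*
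$$w=\frac{S_0-\bar S}{\|\mathbf S^\circ\|}\,u+\frac{\varsigma g}{\chi},\qquad \varsigma^2=1+\frac1n+\frac{(S_0-\bar S)^2}{\|\mathbf S^\circ\|^2}.\tag{10}$$
*Given $(\mathbf S,\mathbf W,V,S_0,Z_0)$, the vector $g$ is standard normal in $V^\circ\cap u^\perp$, and $\chi\sim\chi_{n-p}$ is independent of it.*

**Lemma 2.** *(a) There are constants $\delta_n>0$ and $r_n$, with $\limsup r_n\le r(t_+)$, such that two independent draws $u,u'$ from the law of $u$ given $(\mathbf W,V,h_{\delta_n})$ satisfy $u^Tu'=r_n+o_P(1)$. This also holds, with the corresponding $r$ and $t_+$, if each mark is enlarged by revealing $Z$ independently with a fixed probability.*

*(b) The maximum of $(\hat u_k^Tu)^2$ over $\max(1,m-p)\le k<m$ is at least $r(t_-)-o_P(1)$.*

**Lemma 3.** *Let $O$ be the basis of $V^\circ$ obtained from the centred feature columns by the Gram–Schmidt process. There is a prior on the parameters with distance $\Delta$ under which $O$ equals, with probability tending to one, a basis $\tilde O$ having the following property. The law of $\tilde O$, given $V$ and all the $(S_j,Z_j,M_j)$, has expected Kullback–Leibler divergence at most $\sqrt n$ from the uniform law on orthonormal bases of $V^\circ$.*

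*Step 1: the rule.* Reserve $n'=\lceil n/\sqrt p\,\rceil$ observations for validation. As $n'=o(n)$, we continue to write $n$ for the number remaining. Fix a countable set of smooth compactly supported functions $\psi(s,w)$ that is dense among them in the $C^1$ norm, and enumerate the pairs $(\varepsilon,\psi)$ with $\varepsilon\in(0,1)$ rational. Form candidate scores by least squares regression of the following responses on the features.

- **(A)** The response $1\{W_j=1\}/n_1-1\{W_j=2\}/n_2$, where $n_i=\#\{j:W_j=i\}$.
- **(B)** For each of the first $p$ pairs $(\varepsilon,\psi)$, compute (A) from $\lceil\varepsilon n\rceil$ observations and standardize it on them, to obtain $\tilde x$. On the other observations use the response $\zeta\{\tilde x(Y_j),W_j\}$, where $\zeta(s,w)=s-\psi(s,w)$. This is a one-step correction of the kind used in adaptive estimation (Bickel, 1982).
- **(C)** The vectors $\hat u_k$ in Lemma 2(b).

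Discard undefined candidates, and include the negatives of the others. On the validation sample, select the candidate that maximizes the difference between its means over $W=1$ and $W=2$, divided by its overall standard deviation.

Next fit a homoscedastic normal mixture to the standardized validation values of this score by the method of moments (Rao, 1948). If its component means differ by $D>0$ and $z=\pi_1\pi_2D^2$, its third and fourth cumulants are $c_3=z(\pi_2-\pi_1)D$ and $c_4=z(D^2-6z)$. Thus $z$ is the unique positive root of $2z^3+c_4z=c_3^2$, this root is simple, $D^2=4z+c_3^2/z^2$, and the common variance is $1-z$. The parameters are therefore smooth functions of the moments.

Let $\hat R$ be the Bayes rule of the fitted mixture, or a constant rule if the fit is undefined. It is affine invariant, so its expected error rate is the same for all parameters with distance $\Delta$, and is at least $\mathcal R_{\rm PC}$.

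*Step 2: the cost of validation.* Condition on the candidates, and standardize each as $x=\rho S+\sqrt{1-\rho^2}N$. Let $\eta(x)$ be the vector of sampling errors in the validation means of $x,\dots,x^4$, $x1\{W=i\}$ and $1\{W=i\}$ $(i=1,2)$. Let $\Xi$ be the largest of $\|\eta(S)\|$, $\|\eta(x)\|$ and $\|\eta(x)-\eta(S)\|/\sqrt{1-\rho}$ over the $O(p)$ candidates.

Every $L^j$ norm of $x-S$ is $O(\sqrt{1-\rho})$, so each of these terms has eighth moment $O(n'^{-4})$. Hence
$$E\,\Xi^2=O(p^{1/4}/n')=o(p/n).$$

The selection criterion is a smooth function of these means, with population value $\rho D_0$. When $\Xi$ is small, its value at $x$ minus its value at $S$ is therefore $(\rho-1)D_0+O(\Xi\sqrt{1-\rho})$. Comparing the selected correlation $\hat\rho$ with the largest one, $\rho_{\max}$, gives
$$\sqrt{1-\hat\rho}\le\sqrt{1-\rho_{\max}}+C\,\Xi.\tag{11}$$
If $\hat\rho$ is bounded away from zero on the positive side, the fitted cut-off is within $O(\Xi)$ of the best one, at which the error rate is stationary. Then
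$${\rm err}(\hat R)\le e\{\hat\rho^2/(1-\hat\rho^2)\}+C\,\Xi^2.\tag{12}$$
Enlarging $C$ makes (11) and (12) valid also when $\Xi$ is not small.

*Step 3: the upper bounds.* Suppose $\kappa>0$. Projecting $\hat u_k$ on $V^\circ$ and normalizing can only increase $(\hat u_k^Tu)^2$. Lemmas 1(a) and 2(b), with (8), give $\rho_{\max}^2\ge t_-/(1+t_-)-o_P(1)$. The upper bound in (ii) follows from (11) and (12).

Suppose $\kappa=0$. Outside an event of probability $O(n^{-2})$, the sample mean and covariance matrix of $(S,G)$ are within $o(1)$ of $0$ and $I_p$, in Euclidean and operator norm (Vershynin, 2018, Theorem 4.6.1). Uniformly over scores, the sample correlation $c$ with $S$ then satisfies $\rho=c+o(1)$ and $1-\rho^2\sim1-c^2$.

By (5), the response in (A) has sample correlation with $S$ above a positive constant, outside an event of probability $O(n^{-2})$. Given $(\mathbf S,\mathbf W)$, the space $V^\circ\cap u^\perp$ is a uniform $(p-1)$-dimensional subspace of an $(n-2)$-dimensional space. It follows that $1-\rho$ for candidate (A) is, outside these events, at most a constant times a ${\rm Beta}\{(p-1)/2,m/2\}$ variable. Thus $(n/p)(1-\rho_{\max})$ is bounded in $L^2$. By (3), (11) and (12), the variables $(n/p)\{{\rm err}(\hat R)-e(\infty)\}$ are uniformly integrable, and a bound in probability suffices.

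Fix $(\varepsilon,\psi)$. The preceding argument gives $\tilde x=a_0+a_1S+\sigma N$, where $(a_0,a_1)\to(0,1)$ in probability and $\sigma^2\le Cp/(\varepsilon n)$ with probability tending to one. Condition on $\tilde x$, and rotate $G$ so that $N$ is its first coordinate. Write $\zeta=\zeta(S,W)$ and $b={\rm cov}(\zeta,S)$, and let $n''\sim(1-\varepsilon)n$ be the size of the second subsample. Orthogonalizing the centred columns successively, we find the following squared projections of the response in (B).

- On the column $S$ it is $n''\{b^2+o_P(1)\}$, by the law of large numbers.
- On the column $N$ it is at most $O_P(1)+2n''\sigma^2\{(E\zeta')^2+o_P(1)\}$, by Taylor expansion in $\sigma N$.
- On the other $p-2$ columns, which are independent of the response, it is $p\{{\rm var}\,\zeta-b^2+o_P(1)\}$.

Consequently, if $b\ne0$,
$$\frac np(1-\rho^2)\le\frac{{\rm var}\,\zeta-b^2}{(1-\varepsilon)b^2}+\frac{2C(E\zeta')^2}{\varepsilon b^2}+o_P(1).$$
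Choose $\psi$ with $E\psi'=1$ and with $j=E\psi^2<1$ arbitrarily close to $1/J$. Then $E\zeta'=0$. With $z=E(S\psi)$,
$$\frac{{\rm var}\,\zeta-b^2}{b^2}\le\frac{j-z^2}{(1-z)^2}\le\frac j{1-j}.$$
Take $\varepsilon$ small, and then approximate $\psi$ from the countable set. This gives $(n/p)(1-\rho^2_{\max})\le1/(J-1)+o_P(1)$, and hence the upper bound in (i).

*Step 4: the lower bound for $\kappa=0$.* We may assume $J<\infty$. Consider the submodel with $EY=0$, ${\rm cov}(Y)=I_p$ and $S=(1,b^T)Y/\sqrt{1+\|b\|^2}$, where $b\in\mathbb R^{p-1}$. The density of $(Y,W)$ is $\phi_p(y)f_w(s)/\phi(s)$. Since $E(f_W'/f_W+S)^2=J-1$, the information about $b$ in one observation is at most $(J-1)I_{p-1}$.

Give the coordinates of $b$ independent cosine-squared priors on $|b_i|\le(np)^{-1/4}$. Then $\|b\|^2\le\sqrt{p/n}$, and the prior information is $o(n)I_{p-1}$.

Write $y=(y_1,g)$. The Bayes rule chooses class 1 when $y_1>\theta$, where $\theta=s_*\sqrt{1+\|b\|^2}-b^Tg$. Fix $\delta>0$. For any rule and each $g$, let $s_*+\delta-\hat\theta$ be the integral over $|y_1-s_*|\le\delta$ of its probability of choosing class 1.

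Suppose $|\theta-s_*|\le\delta$. On one side of $\theta$, the rule then disagrees with the Bayes rule over a length of at least $|\hat\theta-\theta|$ within this interval. Disagreement at $y_1$ costs at least $\phi_{p-1}(g)\{A-O(\delta)-o(1)\}|y_1-\theta|$. So the contribution of $g$ to the excess error rate is at least
$$\tfrac12\phi_{p-1}(g)\{A-O(\delta)-o(1)\}(\hat\theta-\theta)^2.$$

By symmetry, the prior mean of $\nabla_b\theta$ is $-g$. The van Trees inequality in this direction (Gill and Levit, 1995) gives
$$E\{(\hat\theta-\theta)^2\mid g\}\ge\frac{\|g\|^2}{n\{J-1+o(1)\}}.$$
Now take $g$ standard normal. The event $|\theta-s_*|>\delta$ contributes at most $C_\delta E|\theta-s_*|^6=O\{(p/n)^{3/2}\}$ to $E(\hat\theta-\theta)^2$. Averaging over $g$ and letting $\delta\to0$ proves (i).

*Step 5: the lower bound for $\kappa>0$ and affine invariant rules.* Reveal $h_{\delta_n}$ and $\chi$ to the rule. For $x$ in the unit ball of $V^\circ$, let $\ell^i_x$ be the density of
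$$N\{\sqrt\alpha\,\nu_ix,\ I-(1-\alpha v)xx^T\}$$
relative to the standard normal law on $V^\circ$. In (10), $\chi/\|\mathbf S^\circ\|\to\sqrt\alpha$, $\bar S\to0$ and $\sqrt p\,(\varsigma^2-1)\to0$ in probability. The conditional law of $\chi w$ in class $i$ is therefore within $o_P(1)$ of $\ell^i_u$ in total variation.

For unit $x$ the density $\ell^i_x$ is bounded, and $\ell^i_{ax}$ is its Ornstein–Uhlenbeck transform with correlation $a$. Expansion in Hermite polynomials shows that the $L^2$ inner product of $\ell^i_x$ and $\ell^i_y$ is $\omega_i(x^Ty)$, for a continuous function $\omega_i$ on $[-1,1]$. Let $\langle\cdot\rangle$ denote the posterior mean, and put $\bar u=\langle u\rangle$. Then
$$\|\langle\ell^i_u\rangle-\ell^i_{\bar u}\|_2^2=\langle\omega_i(u^Tu')\rangle-2\langle\omega_i(u^T\bar u)\rangle+\omega_i(\|\bar u\|^2).$$
This tends to zero in probability by Lemma 2(a), because $u^T\bar u$ and $\|\bar u\|^2$ are conditional means of $u^Tu'$.

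Up to $o(1)$ in error rate, the rule must thus discriminate between $\ell^1_{\bar u}$ and $\ell^2_{\bar u}$. These normal laws have a common covariance matrix, and their squared Mahalanobis distance is
$$\frac{\alpha vr_n\Delta^2}{1-r_n+\alpha vr_n}+o_P(1).$$
By (8), this is at most $\Delta_{t_+}^2+o_P(1)$. The expected error rate is therefore at least $e(t_+)-o(1)$. The same argument applies to the enlarged marks of Lemma 2(a).

*Step 6: the lower bound for $\kappa>0$ and arbitrary rules.* The affine group is not amenable, so the Hunt–Stein theorem does not justify Step 5 on its own. As in James and Stein (1961), we pass to the triangular subgroup, consisting of the maps $y\mapsto Ly+a$ with $L$ lower triangular and having positive diagonal.

This subgroup is solvable. The rules with maximum error rate at most a given value form a convex weak\*-compact set that it preserves, so one of them is almost invariant. That rule agrees almost everywhere with an invariant one. This is the Hunt–Stein argument (Bondar and Milnes, 1981), and it allows us to assume invariance under the subgroup.

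Fix $\varepsilon\in(0,1/2)$ and append $\lceil\varepsilon n\rceil$ test observations. Apply Lemma 3 to the combined sample, to which $V$ and $O$ now refer. The rows of $O$ are the images of the features under one member of the subgroup. Each test point is therefore allocated as a function of $O$ and the training marks $\mathbf W$.

By Lemma 3, the mutual information between $\tilde O$ and the test labels, given $(V,\mathbf W)$, is $O(\sqrt n)$. By the chain rule, there is a test index $j$ for which the mutual information between $\tilde O$ and $Z_j$, given
$$(V,\mathbf W,Z_{n+1},\dots,Z_{j-1}),\tag{13}$$
tends to zero. By Pinsker's inequality, the error rate of the rule is at least that of the best predictor of $Z_j$ from (13), less $o(1)$.

This predictor is affine invariant. With probability tending to one, it can be reproduced from a training sample of size $n+\lceil\varepsilon n\rceil-1$ in which every mark is seen and each $Z$ is also revealed independently with probability $2\varepsilon$. Step 5 bounds its error rate below by $e(t_+^\varepsilon)-o(1)$, where $t_+^\varepsilon$ corresponds to the enlarged marks and the ratio $\kappa/(1+\varepsilon)$.

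As $\varepsilon\to0$, the corresponding functions (7) converge locally uniformly to $F_\alpha$. Their maximizers stay bounded, because $I(t)\ge\frac12\log(1+ct)$ holds even for the mark $(Z,M)$. Thus $\limsup t_+^\varepsilon\le t_+$, which completes the proof. ∎

**Remark 2.** The candidates (C) are not used in the proof of (i). For $p=o(n)$, the minimax excess error rate is attained with $O(p)$ least squares regressions.

## 5 Asymptotic Relative Efficiencies

Let ${\rm ARE}(\kappa)$ be the limit of $\{\mathcal R_{\rm CC}-e(\infty)\}/\{\mathcal R_{\rm PC}-e(\infty)\}$. At an exceptional $\kappa$ it denotes any limit point. For $q=0$, the only positive root of (2) is $t_{\rm CC}=\alpha\lambda/\kappa$, which gives the classical limit for Fisher's discriminant (Raudys and Young, 2004). Hence, for $\kappa>0$ with $t_-=t_+=t$,
$${\rm ARE}(\kappa)=\frac{e(\alpha\lambda/\kappa)-e(\infty)}{e(t)-e(\infty)},$$
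and the paradox occurs if and only if $t>\alpha\lambda/\kappa$.

Put $\lambda_W=r(0)/\{1-r(0)\}$. This is the ratio of the variance of $d(Y)$ between marks to its variance within marks. It equals $\lambda$ when no label is missing.

**Theorem 2.** *(a) ${\rm ARE}(0)=(J-1)/\lambda=\lim_{\kappa\downarrow0}{\rm ARE}(\kappa)$. Under (4) this equals*
$$1+\frac{1+\lambda}{\pi_1\pi_2}\,E\{4\xi_1^2d^2q(1-q)-q\tau_1\tau_2\}.\tag{14}$$

*(b) If $\lambda_W>\lambda$, then ${\rm ARE}(\kappa)>1$ for every $\kappa\in[0,1)$. This is so whenever $\pi_1=\pi_2$, $\gamma>0$ and $E(d^2\mid M=1)\le\Delta^2/2$. If $\lambda_W<\lambda$, then ${\rm ARE}(\kappa)<1$ for all $\kappa$ sufficiently near one.*

*(c) For every $\pi_1$ and $\Delta$, there are mechanisms (4) with ${\rm ARE}(0)$ arbitrarily large and ${\rm ARE}(\kappa)<1$ for all $\kappa$ sufficiently near one.*

*(d) Let $q(d)=1\{|d|\le a\}$ with $a>0$, and put $s_\pm=s_*\pm a\sqrt v/\Delta$. Then, as $\kappa\downarrow0$,*
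$${\rm ARE}(\kappa)\sim\frac{C_a^2}{\lambda\kappa},\qquad C_a=2\{f(s_-)+f(s_+)\}\int\frac{\phi^2}{\Phi}.$$
*For all sufficiently small $a$, the limiting minimax error rate has a jump at some $\kappa\in(0,1)$.*

**Remark 3.** For $\pi_1=\pi_2$, (14) is the efficiency $4(1+\Delta^2/4)u_0$ in Theorem 2 of Ahfock and McLachlan (2019). Their tabulated values are thus minimax efficiencies when $p\to\infty$ with $p=o(n)$, and can be attained without knowing that (4) holds.

**Proof of Theorem 2.** Let $t$ be any maximizer of $F_\alpha$. Linear prediction of $S$ from $X_t$ and $E(S\mid W)$ gives $1-r(t)\le1/(t+1+\lambda_W)$. With (8), this yields
$$t\ge\alpha\lambda_W/\kappa.\tag{15}$$

(a) The value at zero follows from Theorem 1(i), since $J=1+\lambda$ for $q=0$. As $\kappa\downarrow0$, (15) gives $t\to\infty$, and (2) gives
$$\kappa t=J(t)(1+\alpha/t)-\alpha\to J-1.\tag{16}$$
The limit now follows from (3). Under (4), the decomposition (6) holds also at $t=\infty$. Since $d$ has slope $\Delta/\sqrt v$ in $S$, it gives (14).

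(b) The first assertion follows from (15) and $J-1\ge\lambda_W$. For the second, put $T=(1-M)(3-2Z)$, which is a function of $W$. For equal priors, $E\{d\tanh(d/2)\}=\Delta^2/2$. As $d\tanh(d/2)\le d^2/2$, we have $E(dT)\ge\frac12\Delta^2(1-\gamma/2)$. Hence
$$r(0)\ge\frac{\{E(ST)\}^2}{ET^2}\ge\frac{\lambda}{1+\lambda}\cdot\frac{(1-\gamma/2)^2}{1-\gamma}>\frac\lambda{1+\lambda}.$$
For the third, $F_\alpha(t)\ge0$ implies $(c-\alpha)\log(1+t)\le\alpha\log(1/\alpha)$. Thus $t\to0$ as $\alpha\to0$. By (8), $t/\alpha\to\lambda_W$, whereas $t_{\rm CC}/\alpha\to\lambda$.

(c) For the mechanism in (d), $r(0)\le E\{S^2(1-M)\}+[E\{S(1-M)\}]^2/\gamma$, which tends to zero as $a\to\infty$. Fix $a$ with $\lambda_W<\lambda$, and take $(\xi_0,\xi_1)=(Ka^2,-K)$. As $K\to\infty$, (4) converges almost everywhere to this mechanism, so eventually $\lambda_W<\lambda$ for (4) too. The interval $|d-a|\le1/K$ contributes a term of order $K$ to (14), which therefore diverges.

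(d) Put $\sigma=t^{-1/2}$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Each $f_w$ has the form $g1_B$, where $B$ is $[s_-,s_+]$ or its complement, and $g$ is smooth and positive with finite Fisher information. We have
$$(f_w*\phi_\sigma)'(x)=\{(g'1_B)*\phi_\sigma\}(x)\pm\{g(s_-)\phi_\sigma(x-s_-)-g(s_+)\phi_\sigma(x-s_+)\}.$$
By the Cauchy–Schwarz inequality, the first term has squared norm at most $\int g'^2/g$ for the weight $1/(f_w*\phi_\sigma)$. For the other terms, substitute $x=s_\pm+\sigma z$. Since $(f_w*\phi_\sigma)(x)\ge c\,\phi(|z|+C)$, dominated convergence applies, and each term concentrates at its own endpoint. Summing over $w$ gives $\sigma J(t)\to C_a$. Then (16) gives $t\sim C_a^2/\kappa^2$, which proves the first assertion.

Now let the half-width $\delta=a\sqrt v/\Delta$ tend to zero, with $\sigma=\delta/b$ and $b$ fixed. The same domination gives $\sigma J(t)\to f(s_*)H(b)$, where
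$$H(b)=\int\frac{P_b'^2}{P_b}+\int\frac{P_b'^2}{1-P_b},\qquad P_b(z)=\Phi(z+b)-\Phi(z-b).$$
The value $\kappa(t)$ for which $t=b^2/\delta^2$ solves (2) is therefore asymptotic to $\delta f(s_*)H(b)/b$.

The function $P_b/(2b)$ is the density of a standard normal variable plus an independent uniform one, so the first integral lies between $2b/(1+b^2/3)$ and $2b$. The second is asymptotic to $4b^2\int\phi'^2$ as $b\to0$. Thus $H(b)/b$ tends to 2 from strictly above. For small $\delta$, there are consequently $t_1<t_2$ with $\kappa(t_1)<\kappa(t_2)$.

If the maximizer were unique for every $\kappa$, it would decrease continuously from $\infty$ to $0$ as $\kappa$ runs through $(0,1)$. Then $\kappa(t)$ would be decreasing, a contradiction. So $t_-<t_+$ for some $\kappa$, and the limiting error rate jumps there from $e(t_+)$ to $e(t_-)$. ∎

## 6 Discussion

Decomposition (1) values a mechanism by the derivative of $q$. When $p$ is comparable with $n$, the discriminant function is located only up to noise of variance $1/t$, and (2) values the mechanism after smoothing at that scale. As $\kappa\to1$, only the mean of $d$ within each mark matters. This is why a sharp mechanism that removes most of the labels can be very favourable for small $\kappa$ and unfavourable for large $\kappa$. Since $\mathcal R_{\rm PC}$ is nonincreasing in $n$ and $t_+\to0$ as $\kappa\to1$, it also follows that $\mathcal R_{\rm PC}\to\min(\pi_1,\pi_2)$ when $p\ge n$. Some restriction on the parameters, such as the factor model of Wu et al. (2026b), is then necessary.

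Theorem 1 does not cover bounded $p$, where estimation of the cut-off point contributes to the leading term. When $\kappa=0$ and $J=\infty$ it gives only the order $o(p/n)$, and at a jump it only brackets the error rate. For $\kappa>0$, the rule uses the high-dimensional density (9), and we do not know whether a computationally feasible rule attains the same error rate for every mechanism.

## References

Ahfock, D. and McLachlan, G. J. (2019). An apparent paradox: a classifier trained from a partially classified sample may have smaller expected error rate than that if the sample were completely classified. arXiv:1910.09189.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* 116.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields* 174.

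Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* 110.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57.

Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. *J. Amer. Statist. Assoc.* 70.

Ganesalingam, S. and McLachlan, G. J. (1978). The efficiency of a linear discriminant function based on unclassified initial samples. *Biometrika* 65.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

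Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Léger, V. and Couillet, R. (2024). Asymptotic Bayes risk of semi-supervised learning with uncertain labeling. arXiv:2403.17767.

Lelarge, M. and Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.

Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* 4.

O'Neill, T. J. (1978). Normal discrimination with unclassified observations. *J. Amer. Statist. Assoc.* 73.

Rao, C. R. (1948). The utilization of multiple measurements in problems of biological classification. *J. Roy. Statist. Soc. B* 10.

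Raudys, Š. and Young, D. M. (2004). Results in statistical discriminant analysis: a review of the former Soviet Union literature. *J. Multivariate Anal.* 89.

Setoudehtazang, F. and McLachlan, G. J. (2026). Informative label missingness in multiclass classification: information geometry and excess risk. arXiv:2608.30561.

Taheri, H., Pedarsani, R. and Thrampoulidis, C. (2020). Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y.-G., Wu, J. and McLachlan, G. J. (2026). Learning from uncertainty-dependent missing labels for semi-supervised classification. arXiv:2608.23960.

Wu, J., Wang, Y.-G. and McLachlan, G. J. (2026a). Semi-supervised classification with informative missing labels in Weibull mixture models. arXiv:2609.00774.

Wu, J., Wang, Y.-G. and McLachlan, G. J. (2026b). High-dimensional semi-supervised classification under informative label missingness. arXiv:2612.16015.

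Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Zhou, H., Wu, J., Setoudehtazang, F. and McLachlan, G. J. (2026). Asymptotic efficiency of semi-supervised classification with informative missing labels in exponential mixtures. arXiv:2608.22843.

## Appendix

### Proof of Lemma 1

Write the matrix with rows $G_j^T$ as $\mathbf 1\bar G^T+uz^T+UT$, where $U$ is an orthonormal basis of $V^\circ\cap u^\perp$ determined by $(\mathbf S,V)$. Given $(\mathbf S,\mathbf W,V)$, the quantities $\sqrt n\,\bar G$, $z$ and $T$ are independent, and the first two are standard normal. The law of $T$ is orthogonally invariant on both sides, and $T^TT$ is Wishart with $n-2$ degrees of freedom. In particular, $\|T^{-1}a\|^{-2}\sim\chi^2_{n-p}$ for every unit vector $a$.

For (a), write $\hat u=cu+\sqrt{1-c^2}\,Ua$ and put $b=\sqrt{1-c^2}\,T^{-1}a$. The score is
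$$(c-z^Tb)(S-\bar S)/\|\mathbf S^\circ\|+b^T(G-\bar G).$$
The result follows because $z^Tb=o_P(1)$, $\|\mathbf S^\circ\|^2/n\to1$ and $n\|b\|^2=(1-c^2)/\alpha+o_P(1)$.

For (b), let $w\in V^\circ$ represent the linear functional that maps the training values of a centred score to its value at $Y_0$. The pair $(V,w)$ determines all $n+1$ features up to an affine map. Explicitly,
$$w=\frac{S_0-\bar S}{\|\mathbf S^\circ\|}u+U(T^{-1})^T\Big(G_0-\bar G-\frac{S_0-\bar S}{\|\mathbf S^\circ\|}z\Big).$$
The bracket is conditionally $N(0,\varsigma^2I)$ and independent of $T$. Orthogonal invariance now gives (10), which is exact whenever $n>p$. ∎

### Proof of Lemma 2

We adapt the interpolation method of Barbier and Macris (2019) and Barbier et al. (2019); see also Mourrat (2021). Our observation is a subspace containing $\mathbf S$ exactly, so the likelihood is singular, and the required estimates are proved directly. The proof of (a) uses only that the mark takes finitely many values and that $(S,W)$ is independent of $G$.

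Let $\langle\cdot\rangle$ denote expectation given $(\mathbf W,V_k,h_t)$. Put
$$r_n(k,t)=E\|\langle\mathbf S\rangle\|^2/n,\qquad \epsilon_n(k,t)=E\langle|u^Tu'-r_n(k,t)|\rangle.$$
The function $r_n$ is nondecreasing in both arguments and continuous in $t$. Posterior draws $s,s'$ have the marginal law of $\mathbf S$, so
$$E\langle|u^Tu'-s^Ts'/n|\rangle\to0.\tag{17}$$
This and the estimates below are uniform in $k\le m$ and $0\le t\le T$, for each fixed $T$.

*Bounds on the likelihood ratio.* Put $p_k=n-k-1\ge p$. Let $Q$ be the law under which $\mathbf S$ is standard normal, $\mathbf W$ has its true law, and $h$ is a Brownian motion, all independently. Under $Q$ and given $V_k$, the direction $u$ is uniform on the sphere of $V_k^\circ$, independently of $\bar S$ and $\|\mathbf S^\circ\|\sim\chi_{n-1}$. So $\mathbf S$ has density proportional to $\|s^\circ\|^k\prod\phi(s_j)$ on $V_k$. The likelihood ratio of $(\mathbf W,V_k,h_t)$ with respect to $Q$ is therefore
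$$L=\frac{(2\pi)^{k/2}}{E\chi_{p_k}^k}\int_{V_k}\|s^\circ\|^k\prod_jg_j(s_j)\,ds,\qquad g_j(s)=\frac{f_{W_j}(s)}{\int f_{W_j}}\,e^{h_{tj}s-ts^2/2}.\tag{18}$$

Since $v<1$, we have $f(s)/\phi(s)\le Ce^{-cs^2}$. Hence $\Theta=\sup_{s\in V_k}\prod_j(g_j/\phi)(s_j)$ is at most $C^n\exp\{\|Ph_t\|^2/(4c+2t)\}$, where $P$ projects on $V_k$. The posterior density of $u$ relative to the uniform law is at most $\Theta/L$, and
$$E(\Theta/L)\le E_Q\Theta\le C^n(1+t)^{(p_k+1)/2}.$$
The set $\{u':1-(u^Tu')^2\le\eta\}$ has uniform measure at most $\eta^{(p_k-1)/2}$. As $p_k$ is of order $n$,
$${\rm pr}\{1-(u^Tu')^2\le\eta\}\le(1+t)\{C(1+t)\eta\}^{(p_k-1)/2}.$$
With (17), this gives for large $n$
$$E\langle\{1-(u^Tu')^2\}^{-1}\rangle\le C_T,\qquad 1-r_n(k,t)\ge\frac{c_0}{1+t},\tag{19}$$
where $c_0>0$ does not depend on $T$.

We next show that, for $k\ge1$,
$${\rm var}(\log L)=O(n\log^2n).\tag{20}$$
Regard $V_k$ as the column space of a matrix $X$ with independent rows $x_j^T$, consisting of an intercept and $p_k$ features. Let a subscript minus denote deletion of observation $n$. Since $E(L_-/L)\le1$, the negative part of $\log(L/L_-)$ has bounded second moment. Substituting $s=Xb$ in (18) gives
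$$\frac L{L_-}=\frac{\sqrt{2\pi}}{E\chi_{n-2}}\{1+x_n^T(X_-^TX_-)^{-1}x_n\}^{1/2}\langle\Omega\rangle_-,\qquad \Omega=g_n(s_n)\frac{\|s^\circ\|^k}{\|s_-^\circ\|^{k-1}}.$$
The quadratic form equals $1/(n-1)+\|w\|^2$, where $w$ is as in (10) for the reduced sample. So the logarithm of the term in braces has second moment $O(\log^2n)$.

The full posterior is the reduced posterior weighted by $\Omega$, so Jensen's inequality gives $\log\langle\Omega\rangle_-\le\langle\log\Omega\rangle$. A posterior draw and the true vector $\mathbf S$ have the same joint law with the data. At $s=\mathbf S$,
$$\log\Omega\le C+h_{tn}S_n+\log\|\mathbf S^\circ\|+n(S_n-\bar S_-)^2/\|\mathbf S_-^\circ\|^2.$$
The right-hand side has second moment $O(\log^2n)$, since $\|\mathbf S^\circ_-\|^2$ is stochastically larger than $v\chi^2_{n-2}$. The Efron–Stein inequality now gives (20).

*Concentration of $u^Tu'$.* Fix $k\ge1$ and suppress it. Let $\hat S_t$ and $\Gamma_t$ be the posterior mean and covariance matrix of $\mathbf S$. Itô's formula gives the usual filtering equations
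$$d\log L=\hat S_t^T\,d\tilde B_t+\tfrac12\|\hat S_t\|^2dt,\qquad d\hat S_t=\Gamma_t\,d\tilde B_t,$$
where $\tilde B$ is the innovation Brownian motion. By the first equation and (20), $(n\delta)^{-1}\int_t^{t+\delta}\|\hat S_x\|^2dx$ has standard deviation $O\{\log n/(\delta\sqrt n)\}$ for $\delta\le1$. Also $E\|\hat S_x-\hat S_t\|^2=n\{r_n(x)-r_n(t)\}$ for $x\ge t$. Hence
$$E\big|\|\hat S_t\|^2/n-r_n(t)\big|\le4\{r_n(t+\delta)-r_n(t)\}^{1/2}+\frac{C\log n}{\delta\sqrt n}.$$
With $\delta=n^{-1/4}$, the integral of this bound over $[0,T]$ tends to zero.

The second equation gives $E\|\Gamma_t\|_F^2=nr_n'(t)$. Expanding $s$ and $s'$ about $\hat S_t$, we obtain
$$E\langle|s^Ts'-\|\hat S_t\|^2|\rangle/n\le(r_n'/n)^{1/2}+2(r_n'/n)^{1/4}.$$
Since $\int r_n'\le1$, these bounds and (17) give
$$\max_{1\le k\le m}\int_0^T\epsilon_n(k,t)\,dt\to0.\tag{21}$$

*The effect of removing one dimension.* We can represent $V_k$ as $\{a_1,\dots,a_k\}^\perp$, where, given $(\mathbf S,\mathbf W,h)$, the $a_i$ are independent $N(0,I-uu^T)$ vectors in $\mathbf 1^\perp$. By rotational invariance, $a_1,\dots,a_k$ carry no information about $(\mathbf S,\mathbf W,h)$ beyond $V_k$.

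Let $n\Psi_n(k,t)$ be the Kullback–Leibler divergence of the law of $(\mathbf W,h_t,a_1,\dots,a_k)$ from the law under which these are independent, $h$ is a Brownian motion, and the $a_i$ are standard normal in $\mathbf 1^\perp$. Then
$$\Psi_n(0,t)=t/2-I(t),\qquad \partial\Psi_n/\partial t=r_n/2.$$
So $\Psi_n$ is convex and $\frac12$-Lipschitz in $t$. By the chain rule,
$$D_n(k,t)=n\{\Psi_n(k+1,t)-\Psi_n(k,t)\}=E\int\ell\log\ell,$$
where $\ell$ is the predictive density of $a_{k+1}$. Densities and integrals here are relative to the standard normal law on $\mathbf 1^\perp$.

For $\|x\|<1$, let $\ell_x$ be the density of $N(0,I-xx^T)$. Direct integration gives $\int\ell_x\ell_y=\omega(x^Ty)$ and $\int\ell_x\log\ell_x=K(\|x\|^2)$, where
$$\omega(r)=(1-r^2)^{-1/2},\qquad K(r)=-\tfrac12\{r+\log(1-r)\}.$$
By (19), $\ell$ exists as the $L^2$ limit of $\langle\ell_{bu}\rangle$ as $b\uparrow1$, and $\|\ell\|_2^2=\langle\omega(u^Tu')\rangle$. Since $\omega$ is convex, $\langle\omega(u^T\bar u)\rangle\ge\omega(\|\bar u\|^2)$, so
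$$\|\ell-\ell_{\bar u}\|_2^2\le\langle\omega(u^Tu')\rangle-\omega(\|\bar u\|^2).$$

Along any sequence with $\epsilon_n(k,t)\to0$, the right-hand side tends to zero in mean, since (19) gives uniform integrability. Moreover, $E\|\ell\|_2^2$ and $E\|\ell_{\bar u}\|^2_2$ are bounded, so $\ell\log\ell$ and $\ell_{\bar u}\log\ell_{\bar u}$ are uniformly integrable. Thus $\eta_n=|D_n-K(r_n)|$ tends to zero along such sequences. It is bounded in all cases, including $k=0$. By (21),
$$\frac1n\sum_{k<m}\int_0^T\eta_n(k,t)\,dt\to0.\tag{22}$$

*Interpolation.* We claim that, if $k/n\to a\in(0,\alpha]$, then
$$\Psi_n(k,\tau)\to\Psi(a,\tau)=\frac\tau2+\max_{t\ge0}\Big\{\frac a2\log\Big(1+\frac ta\Big)-I(\tau+t)\Big\}.\tag{23}$$
Put $K^*(y)=\frac12\{y-\log(1+y)\}$. Then $K(r)=\max_{y\ge0}\{yr/2-K^*(y)\}$, with the maximum at $y=r/(1-r)$. Consider paths with $t_k=\tau$ and $t_l=t_{l+1}+y_l/n$ for $l=k-1,\dots,0$.

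For the upper bound, take $y_l=r/(1-r)$ with $r=r_n(l,t_{l+1})$. By (19), the path stays below $(1+\tau)e^{1/c_0}$. Convexity in $t$ gives
$$\Psi_n(l+1,t_{l+1})\le\Psi_n(l,t_l)-\{K^*(y_l)-\eta_n(l,t_{l+1})\}/n.$$
Summing, and applying Jensen's inequality to $K^*$, we find
$$\Psi_n(k,\tau)\le\Psi(k/n,\tau)+n^{-1}\sum_l\eta_n(l,t_{l+1}).$$
Each $t_l-\tau$ is a continuous nondecreasing function of $\tau$. By a change of variables and (22), the last term has integral tending to zero over every bounded interval of $\tau$.

For the lower bound, take $y_l=y$ constant. Then
$$\Psi_n(l+1,t_{l+1})\ge\Psi_n(l,t_l)-\big[K^*(y)+\eta_n(l,t_{l+1})+\tfrac12y\{r_n(l,t_l)-r_n(l,t_{l+1})\}\big]/n.$$
The difference in braces has integral at most $y/n$ with respect to $\tau$. After summation, $\Psi_n(k,\tau)$ is therefore at least $\Psi_n(0,\tau+ay)-aK^*(y)$, up to an error whose integral tends to zero.

Shrinking the interval and using the Lipschitz property makes both bounds pointwise. Maximizing over $y=t/a$ proves (23).

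*Proof of (a).* By convexity and (23), for each $\delta>0$,
$$\limsup r_n(m,\delta)\le2\{\Psi(\alpha,2\delta)-\Psi(\alpha,\delta)\}/\delta\le r(2\delta+t_\delta),$$
where $t_\delta$ attains $\Psi(\alpha,2\delta)$. As $\delta\to0$, the $t_\delta$ are bounded and their limit points maximize $F_\alpha$. By (21), we can choose $\delta_n\to0$ with $\epsilon_n(m,\delta_n)\to0$. Monotonicity in $t$ gives $\limsup r_n(m,\delta_n)\le r(t_+)$.

*Proof of (b).* Fix $0<\varepsilon<\min(\kappa,\alpha)$, and put $\delta=\varepsilon^2$. Let $t'$ maximize $F_{\alpha-\varepsilon}$. By monotonicity, convexity and (23), uniformly over $k\ge m-\varepsilon n$ and $t\ge\delta$,
$$r_n(k,t)\ge2\{\Psi(\alpha-\varepsilon,\delta)-\Psi(\alpha-\varepsilon,0)\}/\delta-o(1)\ge r(t')-o(1).\tag{24}$$

The infimum over $l$ of the divergence of the true law of $(S,W)$ from $f^{(l)}$ is zero. To see this, truncate the mechanism away from 0 and 1, approximate it in $L^1$ by step functions, and approximate $(\pi_1,\Delta)$ by rationals. The true law of $(\mathbf S,\mathbf W)$ therefore has divergence $o(n)$ from the mixture $\sum_l2^{-l}(f^{(l)})^{\otimes n}$. The posterior on $V_k$ under this mixture is (9).

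We now use the chain rule as in Yang and Barron (1999). Let $\mathcal K(k,t)$ be the divergence of the true predictive law of $a_{k+1}$, given $(\mathbf W,V_k,h_t)$, from its predictive law under the mixture given $(\mathbf W,V_k)$. Making $h$ an independent Brownian motion under the mixture adds $nt/2$ to the total divergence. Hence
$$\sum_{k<m}E\,\mathcal K(k,t)\le o(n)+nt/2.$$
Average over $m-\varepsilon n\le k<m$ and $\delta\le t\le2\delta$. By Markov's inequality and (21), we can choose $(k,t)$ in this range with $E\,\mathcal K\le3\varepsilon$ and $\epsilon_n(k,t)\to0$.

On $\mathbf 1^\perp$, the two predictive laws have covariance matrices $I-\langle uu^T\rangle$ and $I-C_k$. Under both, every unit projection has fourth moment at most 3. The squared Hellinger distance is at most $\mathcal K$, so the Cauchy–Schwarz inequality gives $\|\langle uu^T\rangle-C_k\|_{\rm op}\le\sqrt{12\mathcal K}$. Therefore
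$$\hat u_k^T\langle uu^T\rangle\hat u_k\ge\|\bar u\|^2-2\sqrt{12\mathcal K}.$$

The posterior covariance matrix of $u$ has squared Frobenius norm $\langle\{(u-\bar u)^T(u'-\bar u)\}^2\rangle=o_P(1)$. So the left-hand side equals $(\hat u_k^Tu)^2+o_P(1)$. Also $\|\bar u\|^2=r_n(k,t)+o_P(1)$. By (24),
$$(\hat u_k^Tu)^2\ge r(t')-2\sqrt{12\mathcal K}-o_P(1).$$
As $\varepsilon\to0$, the bound on $E\,\mathcal K$ tends to zero, and every limit point of $t'$ maximizes $F_\alpha$ and so is at least $t_-$. This proves (b). ∎

### Proof of Lemma 3

Take $EY=0$, ${\rm cov}(Y)=I_p$ and $S=\theta^TY/\|\theta\|$. Let the $\theta_i$ be independent $N(0,\sigma_i^2)$ variables, with
$$\sigma_i^2=\frac{n-1-p}{(n-1-i)(n-i)},\qquad\text{so that}\qquad(n-i)\sigma_i^2+\sum_{j>i}\sigma_j^2=1.$$
Write the centred feature matrix as $OR$, with $R$ upper triangular and having positive diagonal. Put $c=O^Tu=R\theta/\|R\theta\|$ and $\varrho=\|\mathbf S^\circ\|$.

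Given all the $(S_j,Z_j,M_j)$, the law of $O$ is invariant under rotations fixing $\mathbf 1$ and $u$. It is therefore determined by the conditional law of $c$, which depends only on $\varrho$. A uniform basis of $V^\circ$ has the same invariance, with $c$ uniform on the sphere. By the chain rule, the divergence in the lemma for $O$, averaged over $V$, is at most the divergence $D(\varrho)$ of the law of $c$ given $\varrho$ from the uniform law.

The function $D$ does not depend on the distribution of $S$, so suppose first that $S$ is standard normal. By Bartlett's decomposition, $R$ is then independent of $\theta$ and has independent entries $R_{ii}\sim\chi_{n-i}$ and $R_{ij}\sim N(0,1)$ for $j>i$. Given $R_{ii}$, the later rows of $R$, and the $\theta_j$ with $j>i$, the coordinate $(R\theta)_i$ is $N(0,v_i)$, where
$$v_i=R_{ii}^2\sigma_i^2+\sum_{j>i}\theta_j^2.$$
Uniformly in $i$, we have $Ev_i=1$, $E(v_i-1)^4=O(n^{-2})$ and $Ev_i^{-2}=O(1)$. The divergence of $N(0,v_i)$ from $N(0,1)$ is at most $(v_i-1)^2/(2v_i)$, which has mean $O(1/n)$. By the chain rule and convexity, $R\theta$ has divergence $O(1)$ from $N(0,I_p)$. Hence $c$ has divergence $O(1)$ from the uniform law.

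The norm $\|R\|_F\sim\chi_{(n-1)p}$ is independent of $(R/\|R\|_F,\theta)$, and this pair determines both $c$ and $\varrho/\|R\|_F$. The mutual information between $c$ and $\varrho$ is thus at most the differential entropy of $\log\chi_{n-1}$ minus that of $\log\chi_{(n-1)p}$, which is $O(\log n)$. It follows that $ED(\varrho)=O(\log n)$ for normal $S$.

In the actual model, $\varrho^2/v$ is noncentral $\chi^2_{n-1}$ given the labels. So $\varrho^2$ has density $O(n^{-1/2})$, and also $\varrho^2=n+O_P(\sqrt n)$. Its law is therefore contiguous to that of $\chi^2_{n-1}$. Consequently $D(\varrho)\le\sqrt n$ with probability tending to one. Take $\tilde O=O$ on this event, and a uniform orthonormal basis of $V^\circ$ otherwise. ∎
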